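# Beating John's Bound with Co-Centered Ellipsoids: How Many Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

John's theorem approximates every symmetric convex body in $\mathbb R^n$ by one ellipsoid within the factor $\sqrt n$. In their study of polynomial optimization, He, Li, and Zhang introduced the corresponding worst-case factor $\theta(m,n)$ for intersections of $m$ co-centered ellipsoids. We ask how large $m$ must be before this factor falls a constant fraction below $\sqrt n$, and we find the answer up to logarithms. If $m=o(n)$, then $\theta(m,n)=(1-o(1))\sqrt n$, whereas $O(n\ln^3n)$ ellipsoids achieve $0.595\sqrt n$ for large $n$. When $n$ is a power of four, there is a second drop near $m=n^2$, from at least $(1/2-o(1))\sqrt n$ to at most $0.468\sqrt n$. In those dimensions, polytopes need $\Omega(n^{3/2})$ and $\Omega(n^{5/2})$ facets to achieve the same two factors. More generally, for each fixed $k\ge2$, the factor that Barvinok's method attains with $O(n^k)$ facets is attained with $O(n^{k-1}\ln^3n)$ ellipsoids. Finally, we bound $\theta(m,n)$ on both sides in terms of the best low-rank approximation of an identity matrix. These bounds show that $\theta(m,n)$ has order $\sqrt n$ whenever $m$ is polynomial in $n$.

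**Keywords:** co-centered ellipsoids, Löwner–John theorem, approximation of convex bodies, approximate rank, polynomial optimization.

**Mathematics Subject Classification:** 52A27, 52A21, 46B07, 41A46, 90C26.

## 1 Introduction

The objects of this paper are the sets

$$E=\{x\in\mathbb R^n \mid x^TQ_ix\le 1,\ i=1,\dots,m\},\qquad Q_i\succeq0,\quad \sum_{i=1}^mQ_i\succ0,$$

that is, bounded intersections of $m$ co-centered, possibly degenerate, ellipsoids. Matrices of rank one give slabs, so symmetric polytopes are a special case.

These sets are convenient feasible regions for non-convex optimization. Nemirovski, Roos, and Terlaky [16] showed that a quadratic form can be maximized over $E$ within a factor $O(\log m)$. He, Li, and Zhang [8] obtained the relative approximation ratio $\Omega(n^{-(d-2)/2}(\log m)^{-(d-1)})$ for inhomogeneous polynomials of fixed degree $d$. For a general symmetric body $S$, they suggested first finding a set $E$ with $E\subseteq S\subseteq tE$, at a further cost of $t^d$. They wrote $\theta(m,n)$ for the best $t$ available for all $S$, noted that $\theta(1,n)=\sqrt n$ and $\theta(\infty,n)=1$, and left the values in between open [8, Section 5].

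We study the first question that this suggestion raises.

> *How many ellipsoids does it take to improve on a single one by a constant factor, for every body?*

The available estimates leave a wide range. Testing the cross-polytope on a random sign vector, in the manner of [16], gives $\theta(m,n)=\Omega(\sqrt{n/\ln(2m)})$. This does not exclude that a bounded number of ellipsoids suffices.

The best upper bounds that we know use slabs only. Barvinok [4] combined John's theorem in a space of polynomials, Chebyshev polynomials, and spectral sparsification [5]. With the sparsification made fine enough, his argument gives the factor $(\kappa_k+\varepsilon)\sqrt n$ with $O(n^k)$ slabs, for fixed $k$ and $\varepsilon>0$. Here

$$\kappa_k:=\left(4^{k-1}k!\right)^{-\frac1{2k}},\qquad \kappa_1=1,\quad \kappa_2=8^{-1/4}=0.594\ldots,\quad \kappa_3=96^{-1/6}=0.467\ldots$$

So the answer lies between a constant and $O(n^2)$. Lower bounds for other models include those of Litvak, Rudelson, and Tomczak-Jaegermann [14] for projections of polytopes, and those of Huang and Rudelson [9] for non-symmetric bodies. We know of no earlier work that locates the threshold for ellipsoids.

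We show that the answer is $n$, up to a factor $O(\ln^3n)$. The upper bound starts from Barvinok's polynomial inequality but uses it differently. The inequality says that every unit vector is strongly correlated with a certain proportion of the supporting functionals. We sort these correlations by size. Strong correlations are rare, but they survive averaging, so many functionals can share one ellipsoid. Weak correlations do not survive averaging, but they are common. With ellipsoids of ranks $1,2,4,\dots$, the two effects balance, and a factor of nearly $n$ is saved. We also prove that slabs alone cannot match this.

Section 2 states the main result. Section 3 shows that $o(n)$ ellipsoids gain nothing to leading order, and Section 4 presents the construction. Section 5 treats arbitrary $m$ and compares ellipsoids with slabs. Section 6 collects the bounds and the remaining gaps.

## 2 Notations, Definitions, and the Main Result

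A *body* is a compact convex set $S=-S\subseteq\mathbb R^n$ with nonempty interior. Its norm is $\|x\|_S=\max_{u\in S^\circ}|u^Tx|$, where $S^\circ$ is the polar body. The Euclidean norm is denoted by $\|x\|$. After rescaling, the inclusions $E\subseteq S\subseteq tE$ take the following form.

**Definition 2.1** *For a body $S$, let $t(S;m)$ be the infimum of all $t$ for which there are $Q_1,\dots,Q_m\succeq0$ with*

$$\max_i x^TQ_ix\ \le\ \|x\|_S^2\ \le\ t^2\max_i x^TQ_ix\qquad\forall\,x\in\mathbb R^n. \tag{1}$$

*Let $\theta(m,n):=\sup_S t(S;m)$. Let $\sigma(m,n)$ be defined in the same way, with every $Q_i$ of rank at most one.*

The quantity $t(S;m)$ is invariant under invertible linear maps. Both $\theta$ and $\sigma$ are nonincreasing in $m$, and $\theta\le\sigma$. For a probability measure $\nu$ on $S^\circ$, the matrix $\int uu^T\,d\nu(u)$ always satisfies the left inequality in (1).

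For $0<c<1$, let $m_{\rm ell}(c,n)$ be the least $m$ with $\theta(m,n)\le c\sqrt n$. Let $m_{\rm slab}(c,n)$ be the least $m$ with $\sigma(m,n)\le c\sqrt n$.

**Theorem 2.2** *The constants $a,C>0$ below depend only on $c$.*

1. *If $\kappa_2<c<1$, then for all large $n$,*
$$an\ \le\ m_{\rm ell}(c,n)\ \le\ Cn\ln^3n .$$
2. *If $\kappa_3<c<1/2$, then for all large powers of four $n$,*
$$n^2/\ln^3n\ \le\ m_{\rm ell}(c,n)\ \le\ Cn^2\ln^3n .$$
3. *For all large powers of four $n$, we have $m_{\rm slab}(c,n)\ge an^{3/2}$ if $c<1$, and $m_{\rm slab}(c,n)\ge an^{5/2}$ if $c<1/2$.*

The upper bounds follow from Theorem 4.2. The lower bounds in parts 1, 2, and 3 follow from Theorem 3.1, Corollary 5.2, and Proposition 5.3, respectively.

## 3 Approximation with Few Ellipsoids

The hard body in this range is the cross-polytope $B_1^n=\{x\mid\|x\|_1\le1\}$.

**Theorem 3.1** *For all $m,n\ge1$,*

$$\theta(m,n)^2\ \ge\ t(B_1^n;m)^2\ \ge\ n-3m-2m\ln\left(1+\frac nm\right).$$

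*In particular, $\theta(m,n)=(1-o(1))\sqrt n$ when $m=o(n)$.*

We need a point close to a vertex of the cube at which none of $m$ given quadratic forms is much larger than $n$. The argument below is of partial coloring type, and the soft-maximum potential is familiar from discrepancy theory (see, e.g., [18]).

**Lemma 3.2** *Let $Q_1,\dots,Q_m\succeq0$ have all diagonal entries at most $1$. Then there is $x\in[-1,1]^n$ such that*

$$\|x\|^2\ge n-3m\qquad\text{and}\qquad \max_i x^TQ_ix\le\|x\|^2+2m\ln\left(1+\frac nm\right).$$

*Proof.* For $0\le r\le n$ and $\beta>0$, define

$$\psi(r):=r+2m\ln\frac{n+m}{n+m-r},\qquad \Phi(x):=\psi(\|x\|^2)-\frac1\beta\ln\sum_{i=1}^m e^{\beta x^TQ_ix}.$$

The function $\psi$ is convex. Let $x$ maximize $\Phi$ over $[-1,1]^n$, and put $b:=n-\|x\|^2$. We claim that $b\le3m$.

Suppose that $b>3m$. The set $J:=\{j\mid |x_j|<1\}$ satisfies $|J|\ge b$. Let $V$ be the space of vectors $h$ supported on $J$ such that $h^TQ_ix=0$ for all $i$. Then $\dim V\ge|J|-m$. For $h\in V$ and small $|s|$, the point $x+sh$ stays in the cube, and

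$$(x+sh)^TQ_i(x+sh)=x^TQ_ix+s^2h^TQ_ih.$$

Let $Q$ be the convex combination of the $Q_i$ with weights proportional to $e^{\beta x^TQ_ix}$. The second derivative of $\Phi(x+sh)$ at $s=0$ is nonpositive, so

$$4\psi''(\|x\|^2)(x^Th)^2+2\psi'(\|x\|^2)\|h\|^2-2h^TQh\le0.$$

Drop the first term and sum over an orthonormal basis of $V$. Since $Q\succeq0$, this gives

$$\psi'(\|x\|^2)\,(|J|-m)\ \le\ \sum_{j\in J}Q_{jj}\ \le\ |J|.$$

Therefore

$$1+\frac{2m}{b+m}=\psi'(\|x\|^2)\le1+\frac m{|J|-m}\le1+\frac m{b-m}.$$

This forces $b\le3m$, a contradiction. The claim follows.

Next, $\Phi(x)\ge\Phi(0)=-(\ln m)/\beta$ implies

$$\max_ix^TQ_ix\le\psi(\|x\|^2)+\frac{\ln m}\beta\le\|x\|^2+2m\ln\left(1+\frac nm\right)+\frac{\ln m}\beta.$$

Let $\beta\to\infty$ and take a limit point of the maximizers. $\square$

*Proof of Theorem 3.1.* We may assume $n>3m$. Suppose that (1) holds for $S=B_1^n$. Evaluating at the coordinate vectors shows that all diagonal entries of the $Q_i$ are at most $1$. Take $x$ from Lemma 3.2, and write $r=\|x\|^2$ and $g=2m\ln(1+n/m)$. Since $x$ lies in the cube, $\|x\|_1\ge r$. Hence

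$$t^2\ge\frac{r^2}{r+g}\ge r-g\ge n-3m-g.\qquad\square$$

## 4 Approximation with Ellipsoids of Varying Rank

Fix an integer $k\ge2$ and a number $0<\eta<1/2$. Put

$$D:=\binom{n+k}k,\qquad \tau:=\frac1{(1+\eta)\kappa_k\sqrt n},\qquad L:=1+\lfloor\log_2n\rfloor .$$

A *scale* is one of the $L$ powers of two $s$ with $1\le s\le n$. Since $\kappa_k<0.6$, we have $\tau^{-2}\le n$. The construction uses the measures supplied by Lemma 4.3 below.

**Algorithm 4.1**

*Input: a body $S\subseteq\mathbb R^n$.*

1. *Take a measure $\mu_0$ on $S^\circ$ as in Lemma 4.3 for the linear functions, and set $Q_0:=\int uu^Td\mu_0(u)$.*
2. *Take a measure $\mu$ on $S^\circ$ as in Lemma 4.3 for the polynomials of degree at most $k$.*
3. *For each scale $s$, form*
$$m_s:=\left\lceil18\cdot8^k\eta^{-3}L\ln(2D^2)\,n\,s^{k-2}\right\rceil$$
*matrices $\frac1s\sum_{j=1}^su_ju_j^T$, drawing all the vectors $u_j$ independently from $\mu$.*

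*Output: $Q_0$ and the matrices from Step 3.*

**Theorem 4.2** *For $n\ge n_0(k,\eta)$ and every body $S$, with positive probability the output of Algorithm 4.1 satisfies (1) with $t=\frac{1+\eta}{1-\eta}\kappa_k\sqrt n$. Consequently, for every $k\ge2$ and $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that, for all large $n$,*

$$\theta(m,n)\le(\kappa_k+\varepsilon)\sqrt n\qquad\text{whenever}\quad m\ge Cn^{k-1}\ln^3n .$$

The algorithm outputs $1+\sum_sm_s=O(n^{k-1}\ln^3n)$ matrices, so the second assertion follows from the first. Each matrix is the second moment of a probability measure on $S^\circ$, so the left inequality in (1) holds. It remains to show that, for some outcome of the sampling, every $x$ with $\|x\|_S=1$ has an output matrix $Q$ such that

$$x^TQx\ge(1-\eta)^2\tau^2. \tag{2}$$

### 4.1 The two measures

We use John's decomposition [10] in the form given by Kiefer and Wolfowitz [12].

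**Lemma 4.3** ([10, 12]) *Let $K$ be compact, and let $\mathcal F$ be a linear space of continuous real functions on $K$, of dimension at most $p$. There is a probability measure $\nu$ on $K$, supported on at most $p^2$ points, such that*

$$\max_Kf^2\le p\int f^2d\nu\qquad\forall\,f\in\mathcal F.$$

For $\mu_0$ this says that $\|x\|_S^2\le n\,x^TQ_0x$. After a linear change of coordinates, we may assume $Q_0=I/n$. Then $\|x\|_S\le\|x\|$ for all $x$, and hence $\|u\|\le1$ for all $u\in S^\circ$.

The matrix $Q_0$ settles (2) for all unit vectors of $\|\cdot\|_S$ outside the set

$$X:=\{x\mid\|x\|_S=1,\ \|x\|^2<n\tau^2\}.$$

Let $U$ be the support of $\mu$. We have $|U|\le D^2$.

### 4.2 Assigning a scale to each vector

The use of the Chebyshev polynomial $T_k$ in the next lemma comes from Barvinok [4].

**Lemma 4.4** *Let $n\ge n_0(k,\eta)$. For every $x$ with $\|x\|_S=1$, there is a scale $s$ such that*

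$$\mu\{u\mid|u^Tx|>\sqrt s\,\tau\}\ \ge\ p_s:=\frac{\eta}{8^ks^kL}. \tag{3}$$

*Proof.* The leading coefficient of $T_k$ is $2^{k-1}$, and $2^{k-1}\kappa_k^k=(k!)^{-1/2}$. Thus, as $n\to\infty$,

$$T_k(1/\tau)^2=(1+o(1))(1+\eta)^{2k}\frac{n^k}{k!},\qquad D=(1+o(1))\frac{n^k}{k!}.$$

For large $n$ we therefore have $T_k(1/\tau)^2\ge(1+\eta)D$.

Let $f(u):=T_k(u^Tx/\tau)$. Some $u\in S^\circ$ has $u^Tx=1$, so Lemma 4.3 gives $\int f^2d\mu\ge1+\eta$. The points with $|u^Tx|\le\tau$ contribute at most $1$ to this integral.

Every other point of $S^\circ$ satisfies $s\tau^2<(u^Tx)^2\le2s\tau^2$ for some scale $s$, because $(u^Tx)^2\le1\le n\tau^2$. At such a point, the bound $|T_k(y)|\le2^{k-1}|y|^k$ for $|y|\ge1$ gives $f(u)^2\le8^ks^k$. Hence

$$\sum_s8^ks^k\,\mu\{u\mid|u^Tx|>\sqrt s\,\tau\}\ \ge\ \eta .$$

One of the $L$ terms is at least $\eta/L$. $\square$

Let $X_s$ be the set of $x\in X$ that satisfy (3). By Lemma 4.4, $X=\bigcup_sX_s$.

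### 4.3 Sampling and grouping

A union bound over a net of $\mathbb R^n$ would cost an entropy of order at least $n$ at every scale. At scale $s$, however, we need only the accuracy $\eta\sqrt s\,\tau$ in the seminorm

$$|x|_U:=\max_{u\in U}|u^Tx|.$$

This lowers the entropy to about $n/s$. The estimate is a case of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [17], and we recall its standard Gaussian proof (see [13, Section 3.3]). Applying it scale by scale goes back to Bourgain, Lindenstrauss, and Milman [6].

**Lemma 4.5** *Let $Y$ be a subset of the Euclidean ball of radius $R$, with $|y-y'|_U>\rho$ for all distinct $y,y'\in Y$. Then*

$$|Y|\le2\exp\left(16R^2\rho^{-2}\ln(2|U|)\right).$$

*Proof.* Let $\gamma$ be the centered Gaussian measure with covariance $\lambda^2I$, where $\lambda^2=\rho^2/(32\ln(2|U|))$. The vectors in $U$ have length at most $1$, so the mean of $|z|_U$ under $\gamma$ is at most $\lambda\sqrt{2\ln(2|U|)}=\rho/4$. By Markov's inequality, the symmetric set $A=\{z\mid|z|_U\le\rho/2\}$ has $\gamma(A)\ge1/2$. For $y\in Y$,

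$$\gamma(y+A)=e^{-\|y\|^2/(2\lambda^2)}\int_A\cosh(y^Tz/\lambda^2)\,d\gamma(z)\ge\tfrac12e^{-R^2/(2\lambda^2)}.$$

The sets $y+A$ are pairwise disjoint, and the bound follows. $\square$

*Proof of Theorem 4.2.* Fix a scale $s$. Let $Y_s$ be a maximal subset of $X_s$ whose points are at mutual $|\cdot|_U$-distance greater than $\eta\sqrt s\,\tau$. Put

$$H_s:=\frac{n\ln(2D^2)}{\eta^2s}\ \ge\ 4\ln(2D^2).$$

Lemma 4.5 with $R^2=n\tau^2$ gives $|Y_s|\le2e^{16H_s}\le e^{17H_s}$.

Step 3 draws $sm_s$ vectors at scale $s$, and the definition of $m_s$ ensures that $sm_sp_s\ge18H_s$. By (3), for a fixed $y\in Y_s$, the probability that none of these vectors has $|u^Ty|>\sqrt s\,\tau$ is at most $e^{-18H_s}$. The probability that this happens for some scale $s$ and some $y\in Y_s$ is at most

$$\sum_se^{-H_s}\le L(2D^2)^{-4}<1.$$

Fix an outcome in which it does not happen.

Let $x\in X_s$. By maximality, some $y\in Y_s$ has $|x-y|_U\le\eta\sqrt s\,\tau$. Hence some vector $u$ drawn at scale $s$ satisfies $|u^Tx|\ge(1-\eta)\sqrt s\,\tau$. The output matrix $Q$ that contains $u$ as one of its $s$ terms satisfies

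$$x^TQx\ge\frac{(u^Tx)^2}{s}\ge(1-\eta)^2\tau^2 .$$

This proves (2), and so (1) holds with $t=1/((1-\eta)\tau)$. $\square$

For $k=2$, the number $m_s$ is the same at every scale. The probability of a hit is about $s^{-2}$ and the entropy is about $n/s$, so about $ns$ vectors are needed. They are packed $s$ to an ellipsoid.

**Remark 4.6** For the cross-polytope, Theorem 3.1 is sharp up to logarithms even in its second-order term. Split $x=(x',x'')\in\mathbb R^j\times\mathbb R^{n-j}$. Suppose that $R_1,\dots,R_m$ satisfy (1) for $B_1^j$ with factor $t$. The forms $x'^TR_ix'+\|x''\|^2$ are at most $\|x\|_1^2$. By the Cauchy–Schwarz inequality, they satisfy (1) for $B_1^n$ with factor $\sqrt{t^2+n-j}$. Theorem 4.2 allows $t^2=0.36j$ with $j$ of order $m/\ln^3m$. Thus, for all sufficiently large $m$ and all $n\ge m$,

$$\Omega\left(\frac m{\ln^3m}\right)\ \le\ n-t(B_1^n;m)^2\ \le\ O\left(m\ln\frac{2n}m\right).$$

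## 5 Approximation with an Arbitrary Number of Ellipsoids

Let $w(N,n)$ be the infimum of all $w$ for which there are vectors $x_1,\dots,x_N,u_1,\dots,u_N\in\mathbb R^n$ with

$$u_i^Tx_i=1\quad\text{for all }i,\qquad|u_i^Tx_j|\le w\quad\text{for all }i\ne j. \tag{4}$$

This measures how close a matrix of rank at most $n$ can be to the $N\times N$ identity matrix; see Alon [2]. The function $w(N,n)$ is nondecreasing in $N$ and is at most $1$.

**Theorem 5.1** *There is an absolute constant $C$ such that the following hold for all $m,n,N\ge1$ and $0<\delta<1/2$.*

1. *If $N\ge C\delta^{-2}mn\ln^2(mn/\delta)$, then*
$$\theta(m,n)\ge\frac{1-\delta}{w(N,n)}.$$
2. *If $N>n$ and $m>4Nn\ln(3\sqrt n/\delta)$, then*
$$\theta(m,n)\le\sigma(m,n)\le\frac1{(1-\delta)\,w(N,n)}.$$

### 5.1 The lower bound

The proof counts the subsets that $m$ ellipsoids can cut out of a finite set. Sign patterns were used for counting in this way by Alon, Frankl, and Rödl [3]. Reducing the rank of a semidefinite matrix by random projection is discussed by So, Ye, and Zhang [19]. We use two published facts.

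- **Johnson–Lindenstrauss [11].** For any $N\ge2$ vectors, some linear map into $\mathbb R^r$, with $r=\lceil c_1\delta^{-2}\ln N\rceil$, preserves all their squared lengths within a factor $1\pm\delta$. Here $c_1$ is an absolute constant.
- **Warren [20], in the form given in [1, Section 5].** If $N\ge\ell$, then $N$ real polynomials of degree at most $2$ in $\ell$ variables have at most $(16eN/\ell)^\ell$ sign patterns, zeros included.

*Proof of Theorem 5.1, part 1.* Put $\Lambda=\ln(mn/\delta)\ge\ln2$. By monotonicity, we may take $N=\lceil C\delta^{-2}mn\Lambda^2\rceil$. Fix $w>w(N,n)$ and a system (4). Suppose, for a contradiction, that $\theta(m,n)<t<(1-\delta)/w$.

Choose $\zeta>0$ with $\zeta\|x_j\|\le w$ for all $j$. For each $A\subseteq\{1,\dots,N\}$, define the norm

$$\|x\|_A:=\max\left\{\zeta\|x\|,\ \max_{j\in A}|u_j^Tx|\right\},$$

where the inner maximum is $0$ if $A$ is empty. Then $\|x_j\|_A\ge1$ for $j\in A$, and $\|x_j\|_A\le w$ for $j\notin A$.

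Take $Q_1,\dots,Q_m$ satisfying (1) for this norm with factor $t$. For each $i$, apply the Johnson–Lindenstrauss lemma to the vectors $Q_i^{1/2}x_j$. This gives $G_i\in\mathbb R^{r\times n}$ with

$$(1-\delta)\,x_j^TQ_ix_j\le\|G_ix_j\|^2\le(1+\delta)\,x_j^TQ_ix_j\qquad\forall\,j .$$

If $j\notin A$, then $\max_i\|G_ix_j\|^2\le(1+\delta)w^2$. If $j\in A$, then

$$\max_i\|G_ix_j\|^2\ge\frac{1-\delta}{t^2}>\frac{w^2}{1-\delta}\ge(1+\delta)w^2 .$$

Thus every subset $A$ is a union of $m$ sets of the form

$$\{j\mid\|Gx_j\|^2>(1+\delta)w^2\},\qquad G\in\mathbb R^{r\times n}.$$

Each such set is determined by the signs of $N$ fixed quadratic polynomials in the $\ell=rn$ entries of $G$. If $N\ge\ell$, Warren's bound gives $2^N\le(16eN)^{m\ell}$. If $N<\ell$, this inequality is trivial. In both cases,

$$N\le c_2\delta^{-2}mn\ln^2N$$

for an absolute constant $c_2$. Since $\ln N\le\ln(2C)+4\Lambda$, this is false when $C$ is large enough. Hence $\theta(m,n)\ge(1-\delta)/w$, and we let $w$ decrease to $w(N,n)$. $\square$

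### 5.2 The upper bound

The preprint [22] relates polytope approximation to a triangular version of (4). We need the two-sided version, which we obtain by random deletion.

*Proof of Theorem 5.1, part 2.* Since $N>n$, we have $w(N,n)>0$. Fix a body $S$ and a number $0<w<w(N,n)$. We find $m$ slabs that achieve the factor $1/((1-\delta)w)$.

By the volumetric bound, the unit sphere of $\|\cdot\|_S$ has a $\delta w$-net $Y$, in the same norm, with $|Y|\le(3/(\delta w))^n$. For each $y\in Y$, choose $u_y\in S^\circ$ with $u_y^Ty=1$. Say that $y$ *covers* $y'$ if $|u_y^Ty'|>w$.

We claim that each nonempty $Y'\subseteq Y$ contains a point that covers at least $|Y'|/(4N)$ points of $Y'$. Suppose not, and draw $y_1,\dots,y_{2N}$ independently and uniformly from $Y'$. The expected number of ordered pairs $i\ne j$ such that $y_i$ covers $y_j$ is less than $N$. Choose an outcome with fewer than $N$ such pairs, and delete one index from each pair. At least $N$ indices remain, and they form a system (4). This contradicts $w<w(N,n)$.

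Now choose points greedily. After $m$ choices, at most $|Y|e^{-m/(4N)}$ points are uncovered. If $w\ge1/\sqrt n$, this number is less than $1$. Every $x$ with $\|x\|_S=1$ then has $|u_y^Tx|\ge(1-\delta)w$ for one of the chosen points $y$, as required.

If $w<1/\sqrt n$, we use a different set of slabs. Take the measure $\mu_0$ of Section 4.1. It has at most $n^2<m$ atoms, and $\|x\|_S^2\le n\int(u^Tx)^2d\mu_0$. Its atoms therefore give slabs with factor $\sqrt n<1/w$.

Finally, let $w$ increase to $w(N,n)$. $\square$

### 5.3 Explicit systems and the comparison with slabs

We use three classical families of unit vectors, with $u_i=x_i$ in (4).

For $n=4^j\ge16$, the Kerdock code has $n^2$ words and minimum distance $(n-\sqrt n)/2$. The next Delsarte–Goethals code has $n^3/2$ words and minimum distance $n/2-\sqrt n$. Both are unions of cosets of the first-order Reed–Muller code and contain that code [15, Chapter 15]. Write the words as vectors with entries $\pm1/\sqrt n$, and keep one vector from each antipodal pair. This gives spanning systems with

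$$(N,w)=\left(\frac{n^2}2,\ \frac1{\sqrt n}\right)\qquad\text{and}\qquad(N,w)=\left(\frac{n^3}4,\ \frac2{\sqrt n}\right). \tag{5}$$

For general $n$, let $q$ be the largest prime not exceeding $n/2$, and suppose that $q>k+1$. To each polynomial $f$ over $\mathbb F_q$ of degree at most $k+1$ with $f(0)=0$, associate the unit vector

$$q^{-1/2}\left(e^{2\pi\mathrm i f(a)/q}\right)_{a\in\mathbb F_q}\in\mathbb C^q\subseteq\mathbb R^n.$$

Weil's bound [21] states that $\left|\sum_ae^{2\pi\mathrm i g(a)/q}\right|\le(\deg g-1)\sqrt q$ when $1\le\deg g<q$. Applied to differences of two such polynomials, it gives

$$w(q^{k+1},n)\le k/\sqrt q. \tag{6}$$

**Corollary 5.2** *Fix $k\ge1$. If $m\le n^k/\ln^3n$, then*

$$\theta(m,n)\ge\left(\frac1{\sqrt2\,k}-o(1)\right)\sqrt n .$$

*If $n$ is a power of four and $m\le n^2/\ln^3n$, then $\theta(m,n)\ge(1/2-o(1))\sqrt n$.*

*Proof.* Fix $\delta$. When $m\le n^k/\ln^3n$, part 1 of Theorem 5.1 requires only $N=O(n^{k+1}/\ln n)$. The prime number theorem gives $q=(1-o(1))n/2$, so the system in (6) is large enough for large $n$. For $k=2$, so is the second system in (5). Since $\delta$ is arbitrary, both bounds follow. $\square$

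For slabs there is a direct count, similar to one used by Huang and Rudelson [9, Lemma 3.6].

**Proposition 5.3** *Suppose that the unit vectors $u_1,\dots,u_N$ span $\mathbb R^n$ and satisfy $|u_i^Tu_j|\le w\le1$ for $i\ne j$. Then*

$$\sigma(m,n)\ge\frac1{w+m/N}.$$

*Proof.* Take $\|x\|_S=\max_j|u_j^Tx|$, and suppose that (1) holds with $Q_i=f_if_i^T$. The left inequality gives $f_i\in S^\circ$. Hence $f_i=\sum_ja_{ij}u_j$ with $\sum_j|a_{ij}|\le1$.

Each $u_j$ has $\|u_j\|_S=1$, so some $i$ satisfies

$$1/t\le|f_i^Tu_j|\le|a_{ij}|+w.$$

Summing over $j$ gives $N(1/t-w)\le\sum_{i,j}|a_{ij}|\le m$. $\square$

With the two systems in (5), we obtain

$$m_{\rm slab}(c,n)\ge\frac12\left(\frac1c-1\right)n^{3/2}\qquad\text{and}\qquad m_{\rm slab}(c,n)\ge\frac14\left(\frac1c-2\right)n^{5/2}.$$

This completes the proof of Theorem 2.2.

## 6 Summary of the Bounds

Table 1 combines Theorem 3.1, Theorem 4.2, and Corollary 5.2. Each entry holds up to an additive $o(1)$ as $n\to\infty$, with $k$ fixed.

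**Table 1:** Bounds on $\theta(m,n)/\sqrt n$

| Number of ellipsoids | Lower bound | Upper bound |
|---|---|---|
| $m=o(n)$ | $1$ | $1$ |
| $n\ln^4n\le m\le n^2/\ln^3n$ | $0.353$, and $0.5$ if $n$ is a power of four | $0.595$ |
| $n^2\ln^4n\le m\le n^3/\ln^3n$ | $0.235$ | $0.468$ |
| $n^{k-1}\ln^4n\le m\le n^k/\ln^3n$, $k\ge2$ | $1/(\sqrt2\,k)$ | $\kappa_k$ |

Since $\kappa_k\to0$, it follows that $\theta(m,n)=o(\sqrt n)$ if and only if $\ln m/\ln n\to\infty$.

This has a consequence for the scheme suggested in [8], whose guarantee is $\theta(m,n)^{-d}n^{-(d-2)/2}(\log m)^{-(d-1)}$. For polynomially many ellipsoids, that expression is $O(n^{-(d-1)})$, which is the order already obtained from one ellipsoid. The limitation concerns this particular guarantee and is not a hardness result for polynomial optimization.

Three gaps remain. First, we do not know whether the factor $\ln^3n$ in Theorem 2.2 is necessary. Second, we have not determined the limiting constants in the last three rows of Table 1. Third, we have not determined the order of $\theta(m,n)$ for general superpolynomial $m$.

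Theorem 5.1 explains the third gap. Up to the changes from $m$ to $N$ stated there, $\theta(m,n)$ is the reciprocal of $w(N,n)$. Rescaling the matrix $(u_i^Tx_j)$ shows that $w(N,n)/(1+w(N,n))$ is the least entrywise distance from the $N\times N$ identity to a matrix of rank at most $n$. This is the Kolmogorov $n$-width of $B_1^N$ in $\ell_\infty^N$. To our knowledge, its order for general $N$ is still open (cf. [2]).

## References

[1] N. Alon, *Tools from Higher Algebra*, in Handbook of Combinatorics, Elsevier, 1749–1783, 1995.

[2] N. Alon, *Perturbed Identity Matrices Have High Rank: Proof and Applications*, Combinatorics, Probability and Computing, 18, 3–15, 2009.

[3] N. Alon, P. Frankl, and V. Rödl, *Geometrical Realization of Set Systems and Probabilistic Communication Complexity*, Proceedings of the 26th IEEE Symposium on Foundations of Computer Science, 277–280, 1985.

[4] A. Barvinok, *Thrifty Approximations of Convex Bodies by Polytopes*, International Mathematics Research Notices, 4341–4356, 2014.

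[5] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan Sparsifiers*, SIAM Journal on Computing, 41, 1704–1721, 2012.

[6] J. Bourgain, J. Lindenstrauss, and V. Milman, *Approximation of Zonoids by Zonotopes*, Acta Mathematica, 162, 73–141, 1989.

[7] K. Ball, *An Elementary Introduction to Modern Convex Geometry*, in Flavors of Geometry, Cambridge University Press, 1–58, 1997.

[8] S. He, Z. Li, and S. Zhang, *Inhomogeneous Polynomial Optimization over a Convex Set: An Approximation Approach*, Mathematics of Computation, 84, 715–741, 2015.

[9] H. Huang and M. Rudelson, *Hardness of Approximation of Centered Convex Bodies by Polytopes*, arXiv:2602.23034, 2026.

[10] F. John, *Extremum Problems with Inequalities as Subsidiary Conditions*, in Studies and Essays Presented to R. Courant, Interscience, 187–204, 1948. See [7] for an exposition.

[11] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz Mappings into a Hilbert Space*, Contemporary Mathematics, 26, 189–206, 1984.

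[12] J. Kiefer and J. Wolfowitz, *The Equivalence of Two Extremum Problems*, Canadian Journal of Mathematics, 12, 363–366, 1960.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] A. E. Litvak, M. Rudelson, and N. Tomczak-Jaegermann, *On Approximations by Projections of Polytopes with Few Facets*, arXiv:1209.6281, 2012.

[15] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[16] A. Nemirovski, C. Roos, and T. Terlaky, *On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center*, Mathematical Programming, 86, 463–473, 1999.

[17] A. Pajor and N. Tomczak-Jaegermann, *Subspaces of Small Codimension of Finite-Dimensional Banach Spaces*, Proceedings of the American Mathematical Society, 97, 637–642, 1986.

[18] L. Pesenti and A. Vladu, *Discrepancy Minimization via Regularization*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2023.

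[19] A. M.-C. So, Y. Ye, and J. Zhang, *A Unified Theorem on SDP Rank Reduction*, Mathematics of Operations Research, 33, 910–920, 2008.

[20] H. E. Warren, *Lower Bounds for Approximation by Nonlinear Manifolds*, Transactions of the American Mathematical Society, 133, 167–178, 1968.

[21] A. Weil, *On Some Exponential Sums*, Proceedings of the National Academy of Sciences of the USA, 34, 204–207, 1948.

[22] *Perturbed Triangular Matrices Have High Rank: Proof and Applications*, arXiv:2612.14876, 2026.
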